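# Honest Adaptive Confidence Shells for Closed Surfaces in Gaussian Noise

Claude

*Autonomous unpublished manuscript*

## Abstract

We study confidence regions for a closed hypersurface observed through $N$ unlabelled points with isotropic Gaussian noise of level $\sigma$ and a sampling density bounded above and below. In regression, a band that is honest over rough functions cannot narrow at smooth ones. For surfaces this depends on the noise. If $\sigma$ is unknown and $\log(1/\sigma)=o(\sqrt{\log N})$, a single shell is honest without any smoothness assumption. Its width is optimal, up to a logarithmic factor in the optimal width, for every Hölder smoothness $\alpha\ge2$. No self-similarity condition is needed. The threshold is sharp: if $\sigma$ is unknown and $\log(1/\sigma)\gg\sqrt{\log N}$, honesty over $C^s$ surfaces forces width $\sigma^{s+o(1)}$ even at a fixed analytic torus. For known $\sigma=N^{-b}$ with $0<b\le1/(2s+d-2)$, where $d$ is the dimension of the surface, we find the exact exponent of the optimal width. It is a staircase with one step for each even moment.

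**Keywords:** Adaptive confidence sets; Closed surfaces; Deconvolution; Hausdorff distance; Manifold learning.

## 1. Introduction

A surface fitted to a noisy point cloud is more useful when it comes with a region that provably contains the true surface. The region should be thin when the truth is smooth, and it should remain valid when the truth is rough. Binette, Pati and Dunson (2020) give the quantification of uncertainty as a main reason for their Bayesian tensor product model, and suggest reporting interior and exterior credible surfaces. Their theory concerns contraction rates when the coordinates of the points on the surface are known. It leaves open whether valid surfaces of this kind exist for an unorganized cloud, and how close together they can be.

With known coordinates the problem is one of regression, where adaptation fails. A band that covers all $C^s$ functions must keep the $C^s$ width at smoother functions (Low, 1997; Genovese and Wasserman, 2008). The usual remedy is to discard functions that are not self-similar, or are too close to the smoother class (Giné and Nickl, 2010; Hoffmann and Nickl, 2011; Bull, 2012). Adaptation is also possible under shape constraints (Dümbgen, 2003), and to some extent in weaker losses (Robins and van der Vaart, 2006; Deo and Randrianarisoa, 2023).

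Work on unlabelled points with Gaussian noise has concentrated on estimation. For $C^2$ manifolds and fixed noise, Genovese et al. (2012) place the Hausdorff risk between roughly $1/\log N$ and $1/\sqrt{\log N}$; see also Fefferman et al. (2023). Capitao-Miniconi et al. (2023) reach $1/\log N$, up to powers of $\log\log N$, for classes of compact supports and unknown noise. Qiao and Yao (2026) find the $C^2$ minimax rate when $\sigma\asymp(\log N/N)^{1/(d+2)}$. Confidence regions are available for density ridges (Chen et al., 2015), which generally differ from the surface. We know of no earlier honest and adaptive region for the surface itself in this model.

We show that such regions exist, and determine at which noise levels. The reason is positivity. If a polynomial $F$ nearly vanishes on a smooth surface, then $\int F^m\,d\mu$ is a linear functional of the sampling distribution $\mu$. For even $m$, departures from that surface cannot cancel in this integral, so roughness is observable even when it cannot be resolved. An unknown $\sigma$ is an obstacle, because a corrugated surface can imitate extra noise. With a density bounded below, however, it cannot imitate Gaussian tails. This produces a threshold at $\log(1/\sigma)\asymp\sqrt{\log N}$.

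Several ingredients are borrowed. Polynomials that are small on a support, and their debiased moments, appear in Pauwels et al. (2021) and González-Sanz et al. (2025). Moment comparison for Gaussian mixtures with unknown variance is developed by Wu and Yang (2020). Lower bounds from opposite corrugations are due to Genovese et al. (2012), and those from moment matching go back to Lepski et al. (1999).

## 2. Outline of the Method

### 2.1. Review of Terminology

A closed surface is a compact $d$-dimensional submanifold of $\mathbb R^D$ without boundary, where $D=d+1\ge2$. Fix constants $a,L,\bar\sigma\ge1$ and $r_0\in(0,1/2]$. Hölder norms are normalized to be nondecreasing in the smoothness index.

**Definition 1** *The class $\mathcal P_0$ consists of the probability measures $\mu$ on the closed unit ball whose support $S$ satisfies*
$$a^{-1}r^d\le\mu(B(x,r))\le ar^d\qquad(x\in S,\ 0<r\le1).$$
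*For $\alpha\ge2$, the class $\mathcal P_\alpha$ consists of those $\mu\in\mathcal P_0$ for which:*

- *$S$ is a closed surface, and $\mu$ has a density in $[a^{-1},a]$ with respect to area;*
- *at each $x\in S$ there is a function $f$ on the tangent disc of radius $r_0$, with $f(0)=0$, $\nabla f(0)=0$ and $\|f\|_{C^\alpha}\le L$, whose graph lies in $S$ and contains $S\cap B(x,r_0)$.*

Members of $\mathcal P_0$ need not live on a manifold. No smoothness of the density is assumed in any class.

**Definition 2** *A shell is a closed set $\hat C$ computed from the data. It is honest over a set of pairs $(\mu,\sigma)$ if $P_{\mu,\sigma}(S\subset\hat C)\ge0.95$ for each pair in the set. Its width at $\mu$ is $\sup_{y\in\hat C}\operatorname{dist}(y,S)$.*

When $S\subset\hat C$, the width is the Hausdorff distance between the two sets. Probabilities of non-measurable events are inner probabilities.

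### 2.2. Closed Surface Model

We observe
$$p_i=X_i+\sigma Z_i,\qquad X_i\sim\mu,\quad Z_i\sim\mathrm N(0,I_D),\quad i=1,\dots,N,$$
with all variables independent and $0<\sigma\le\bar\sigma$. The level $\sigma$ may depend on $N$. For $d=2$ this is the observation model of Binette et al. (2020), with the coordinates left unobserved.

All our lower bounds rest on the following standard observation.

**Lemma 3** *Suppose the laws of the sample under $(\mu_0,\sigma_0)$ and $(\mu_1,\sigma_1)$ are within $0.05$ in total variation, and $S_1$ has a point at distance at least $\delta$ from $S_0$. A shell that is honest at $(\mu_1,\sigma_1)$ has width at least $\delta$ at $(\mu_0,\sigma_0)$ with probability at least $0.9$.*

**Proof** The event $S_1\subset\hat C$ has probability at least $0.95$ under the second law, hence at least $0.9$ under the first. ■

### 2.3. Construction of the Shells

Write $\varphi_\sigma$ for the $\mathrm N(0,\sigma^2I_D)$ density and $\mathbb P_N$ for the empirical measure.

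*Unknown noise level.* Put $\zeta=N^{-1/(4D)}$. Accept a pair $(\mu',\sigma')\in\mathcal P_0\times(0,\bar\sigma]$ if
$$\|(\mathbb P_N-\mu'*\varphi_{\sigma'})*\varphi_\zeta\|_2\le N^{-1/3}.\tag{1}$$
Let $\hat C$ be the closure of the union of the supports of all accepted $\mu'$.

*Known noise level.* For a multi-index $j$, let $\psi_j(v)$ be the positive multiple of $v^je^{-|v|^2/2}$ with $\sup_v|\psi_j(v)|e^{|v|^2/4}=1$. Fix $s\ge2$. Accept $\mu'\in\mathcal P_s$ if
$$\Big|\int\psi_j\Big(\frac{y-\xi}\sigma\Big)\,d(\mathbb P_N-\mu'*\varphi_\sigma)(y)\Big|\le\sqrt{\sigma^d/N}\,\log N\tag{2}$$
for all $|j|\le\log N$ and all $\xi\in\sigma\mathbb Z^D\cap[-2,2]^D$. Let $\hat C_s$ be the closure of the union of the accepted supports.

Neither construction uses the smoothness $\alpha$ to which it will adapt.

## 3. Coverage and Width of the Shells

### 3.1. General Notations

We write $\Lambda=\log N$ and define the resolution
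$$\ell=\ell(\sigma)=\frac{\log(1+\sigma\sqrt\Lambda)}{\Lambda}.$$
It has order $\log\log N/\log N$ for fixed $\sigma$, and order $\sigma/\sqrt{\log N}$ when $\sigma\le\Lambda^{-1/2}$. The constants $c,C$ may depend on $d,a,L,r_0,\bar\sigma,s,\alpha$, but not on $N$, $\mu$ or $\sigma$. All statements hold for $N$ sufficiently large.

The lower bounds use two reference surfaces in the open unit ball, with uniform distributions $\mu_*$ and $\mu_\flat$. The torus $S_*$ is the set of points at distance $1/4$ from the circle of radius $1/2$ about the origin in the first coordinate plane. The surface $S_\flat$ is $C^\infty$ and contains a flat disc $\{(u,0):|u|\le r_1\}$.

For the lower bounds only, we assume that $a,L$ are large and $r_0$ is small, so that the following holds. If $\mu_*$ or $\mu_\flat$ is reweighted by a density uniformly close to one, and moved by a normal displacement that is small in $C^\alpha$, then the result lies in $\mathcal P_\alpha$. We assume the same with $s$ in place of $\alpha$.

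### 3.2. Unknown Noise Level

**Theorem 4** *For each $\mu\in\mathcal P_0$ and $\sigma\in(0,\bar\sigma]$, the following hold with probability at least $1-N^{-1/12}$.*

*(i) $S\subset\hat C$.*

*(ii) If $\mu\in\mathcal P_\alpha$, $\alpha\ge2$, the width of $\hat C$ is at most*
$$\delta_N(\alpha,\sigma)=C\{\ell\log(1/\ell)\}^\alpha+\exp(-c\sqrt{\log N}).$$

*(iii) If $\mu=\mu_*$, the width is at most $\exp(-c\sqrt{\log N})$.*

The next theorem accounts for both terms in $\delta_N$.

**Theorem 5** *Let $\alpha,s\ge2$ and $\sigma\in(0,\bar\sigma]$.*

*(i) A shell that is honest over $\mathcal P_\alpha\times\{\sigma\}$ has width at least $c\,\ell^\alpha$, with probability at least $0.9$, at some $\mu\in\mathcal P_\alpha$.*

*(ii) A shell that is honest over $\mathcal P_s\times[\sigma/2,\sigma]$ has width at least $\sigma^s\exp(-C\sqrt{\log N})$, with probability at least $0.9$, at $(\mu_*,\sigma)$.*

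Comparing the two theorems gives the threshold.

**Corollary 6** *(i) If $\log(\bar\sigma/\sigma)=o(\sqrt{\log N})$, then for every $\alpha\ge2$ the width of $\hat C$ on $\mathcal P_\alpha$ is within a factor $C\log^\alpha(1/\ell)$ of the best width attainable when $\alpha$ and $\sigma$ are both known.*

*(ii) If $\log(\bar\sigma/\sigma)/\sqrt{\log N}\to\infty$, every shell that is honest over $\mathcal P_s\times(0,\bar\sigma]$ has width at least $\sigma^{s+o(1)}$ at the torus, with probability at least $0.9$.*

For fixed unknown $\sigma$, the shell has width $O[\{(\log\log N)^2/\log N\}^\alpha]$ for all $\alpha$ at once, against the lower bound $c(\log\log N/\log N)^\alpha$. At the torus, the optimal honest width is $\exp\{-\Theta(\sqrt{\log N})\}$. Larger noise does not make a shell thinner. It makes the best possible width attainable without knowledge of the smoothness.

### 3.3. Known Noise Level

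Let $N^{-1/(2s+d-2)}\le\sigma\le r_0$, and define $n$ by $\sigma^n=(N\sigma^d)^{-1/2}$. Then $n\ge s-1$. For even $m\ge0$ put
$$\beta_m=\frac{m\alpha+d}{m+d/s},\qquad\gamma_m=\frac{m+n+d}{m+d/s},\qquad\tau=\max_{m=0,2,4,\dots}\min(\beta_m,\gamma_m).$$

**Theorem 7** *Let $2\le s\le\alpha$, and let $\sigma$ be known and in the range above.*

*(i) With probability tending to one uniformly over $\mathcal P_s$, we have $S\subset\hat C_s$. On the same event, if $\mu\in\mathcal P_\alpha$, the width is at most $C_m\sigma^{\min(\beta_m,\gamma_m)}\log N$ for each fixed even $m\ge0$.*

*(ii) Let $s<\alpha$ and $\sigma=N^{-b}$, with fixed $0<b\le1/(2s+d-2)$. For every $\tau'>\tau$, a shell that is honest over $\mathcal P_s\times\{\sigma\}$ has width at least $\sigma^{\tau'}$, with probability at least $0.9$, at some $\mu\in\mathcal P_\alpha$.*

*In the setting of (ii), the optimal width on $\mathcal P_\alpha$ is therefore $\sigma^{\tau+o(1)}$.*

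The proofs of Theorems 4, 5 and 7 are in the Appendix. The exponent $\tau$ describes the tallest spike that can escape detection. A $C^s$ spike of height $\delta$ has mass $\delta^{d/s}$, so it adds $\delta^{m+d/s}$ to the local $m$th moment of the height. Below $\delta=\sigma^{\beta_m}$, this is masked by the unresolved roughness of a $C^\alpha$ surface. Below $\delta=\sigma^{\gamma_m}$, it is masked by sampling error.

For $s<\alpha$ we always have $s\le\tau<\alpha$. Moreover $\tau>s$ exactly when $b<1/(4s+d-4)$, and $\tau\to\alpha$ as $b\to0$. If $\sigma=N^{-o(1)}$ and $\log(1/\sigma)\gg\log\log N$, part (i) gives width $\sigma^{\alpha-o(1)}$. Knowledge of $\sigma$ thus restores adaptation in a range where Corollary 6(ii) rules it out.

## 4. Applications

Take surfaces in $\mathbb R^3$, with honesty over $C^2$ and a $C^4$ truth. For known $\sigma=N^{-b}$, the first values of the exponent are as follows. Between consecutive columns, $\tau$ is affine in $1/b$.

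| $b$ | $1/4$ | $1/6$ | $1/14$ | $3/70$ | $1/26$ | $\to0$ |
|---|---|---|---|---|---|---|
| $\tau$ | $2$ | $2$ | $10/3$ | $10/3$ | $18/5$ | $\to4$ |

The last interval is an exception, since it contains infinitely many further steps. If $\sigma$ is unknown, the exponent is at most $2$ for every $b>0$.

Our results also give a way to certify an individual fit, such as a posterior draw from a tensor product model.

**Corollary 8** *Let the truth be any $(\mu,\sigma)\in\mathcal P_0\times(0,\bar\sigma]$. With probability at least $1-N^{-1/12}$, every pair $(\hat\mu,\hat\sigma)\in\mathcal P_\alpha\times(0,\bar\sigma]$ that satisfies (1) has the property that $S$ lies within $\delta_N(\alpha,\hat\sigma)$ of the support of $\hat\mu$.*

**Proof** On the event that the truth satisfies (1), apply Proposition 10 with the fit in the role of the smooth measure. ■

The smoothness used here is that of the fit, which can be inspected. The two offsets of the fitted surface at distance $\delta_N$ then serve as interior and exterior confidence surfaces.

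## 5. Discussion

For unlabelled points, honest adaptation in Hausdorff distance is governed by the size of the noise and by whether that size is known. Some questions remain. We have not decided whether the factor $\log^\alpha(1/\ell)$ in Corollary 6 is necessary, or found the exact width when $\log(1/\sigma)\asymp\sqrt{\log N}$. Corollary 6(ii) is only a lower bound, and Theorem 7 does not cover $b>1/(2s+d-2)$.

The shells are defined by inverting tests, and we make no claim about their computational cost. Corollary 8 certifies the posterior draws that pass (1). It does not assert that uninflated credible surfaces have frequentist coverage.

## Appendix A.

Let $I=[-2,2]^D$, and let $\|Q\|_I$ be the supremum of $|Q|$ on $I$. The Bernstein–Walsh inequality bounds a polynomial of degree $k$ at $z\in\mathbb C$ by $|z+\sqrt{z^2-1}|^k$ times its supremum on $[-1,1]$, using the branch of modulus at least one. Rescaling and applying it to each coordinate gives
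$$|Q(x+v)|\le\|Q\|_I(1+C|v|)^{Dk}\qquad(\deg Q\le k,\ x\in B(0,1),\ v\in\mathbb C^D).\tag{3}$$

Let $\mu\in\mathcal P_\alpha$, let $x_0\in S$, and let $\nu$ be a unit normal at $x_0$. Use tangent coordinates $u$ and the height $z=\langle\nu,y-x_0\rangle$. Let $T$ be the Taylor polynomial of degree $\lceil\alpha\rceil-1$ of the local graph. The polynomial $F_0=z-T(u)$ has bounded degree and coefficients, and
$$|F_0(y)|\le C|y-x_0|^\alpha\ \text{ on }S,\qquad|F_0(y)-\langle\nu,y-x_0\rangle|\le C|y-x_0|^2\ \text{ on }I.\tag{4}$$
Outside $B(x_0,r_0)$, the first bound follows from boundedness.

**Lemma 9** *For $0<h\le1$ there is a polynomial $F$ of degree at most $C/h$ with $|F|\le Ch^\alpha$ on $S$ and, on $I$,*
$$|\nabla F|\le C,\qquad|F(y)-\langle\nu,y-x_0\rangle|\le C|y-x_0|^2/h.$$

**Proof** Take an odd integer $j\in[1/h,3/h]$. Put $r=|y-x_0|/(6\sqrt D)$, which is at most $1/2$ on $I$, and set
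$$q(y)=\frac{\sin(j\arcsin r)}{jr}.$$
This is an even polynomial in $r$, hence a polynomial in $y$, of degree $j-1$. It satisfies $q(x_0)=1$ and $|q|\le\min\{1,1/(jr)\}$. Bernstein's inequality for derivatives gives $|\nabla q|\le Cj$ on $I$.

Let $F=q^{\lceil\alpha\rceil}F_0$. On $S$ we have $|F|\le C(jr)^{-\alpha}r^\alpha\le Ch^\alpha$. On $I$ we have $|F_0|\le Cr$, so $|\nabla F|\le C+Cj|q|r\le C$. The last claim follows from (4) and $|q^{\lceil\alpha\rceil}-1|\le Cjr$. ■

**Proposition 10** *Let $\mu\in\mathcal P_\alpha$ and $\mu'\in\mathcal P_0$ have supports $S$ and $S'$, and let $\sigma,\sigma'\in(0,\bar\sigma]$. If*
$$\|(\mu*\varphi_\sigma-\mu'*\varphi_{\sigma'})*\varphi_\zeta\|_2\le2N^{-1/3},$$
*then $A:=\max_{x\in S'}\operatorname{dist}(x,S)\le\delta_N(\alpha,\sigma)$.*

**Proof** *Step 1: comparison of polynomial moments.* Put $t^2=\sigma^2+\zeta^2$ and $t'^2=\sigma'^2+\zeta^2$. The mass bounds give
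$$\|\mu*\varphi_t\|_2^2=\iint\varphi_{\sqrt2t}(x-y)\,d\mu(x)\,d\mu(y)\asymp1/t,$$
and likewise for $\mu'$. Hence $t'\asymp t$. Cauchy–Schwarz on a ball of radius $C\sqrt\Lambda$, with a Gaussian tail bound outside it, gives
$$\|\mu*\varphi_t-\mu'*\varphi_{t'}\|_1\le N^{-1/4}.\tag{5}$$

Let $\kappa^2=(\sigma^2-\sigma'^2)_+$ and $\kappa'^2=(\sigma'^2-\sigma^2)_+$. Put $U=X+\kappa Z$ and $U'=X'+\kappa'Z$, where $X\sim\mu$, $X'\sim\mu'$, and $Z$ is an independent standard Gaussian vector. We claim that, for a small constant $c_0$,
$$|\mathrm EQ(U)-\mathrm EQ(U')|\le N^{-1/20}\|Q\|_I\qquad\text{if }\deg Q\le k:=c_0/\ell(t).\tag{6}$$

Let $t_0=\min(t,t')$ and $Q^\sharp(y)=\mathrm EQ(y+it_0Z)$. Then $Q^\sharp*\varphi_{t_0}=Q$, so the difference in (6) equals $\int Q^\sharp(\mu*\varphi_t-\mu'*\varphi_{t'})$. By (3), the second moment of $Q^\sharp$ under either density is at most
$$\|Q\|_I^2\,\mathrm E(1+Ct|W|)^{2Dk},$$
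with $W$ standard Gaussian in $\mathbb R^{2D}$. Concavity gives $\log(1+Ct|W|)\le\ell(t)(\Lambda+C\sqrt\Lambda|W|)$. The expectation is therefore at most $CN^{1/8}$ when $c_0$ is small. Cauchy–Schwarz and (5) bound the difference by $CN^{-1/16}\|Q\|_I$, which proves (6).

*Step 2: $A\to0$ uniformly.* Otherwise there is a sequence of examples, with $N\to\infty$, having points $x_N\in S'$ at distance at least $\delta>0$ from $S$. Pass to a subsequence along which $\mu,\mu',t,t'$ and $x_N$ converge.

By (5) and characteristic functions, one limit measure is the convolution of the other with a possibly degenerate Gaussian. Both have compact support, so they are equal. But the first gives no mass to the open ball of radius $3\delta/4$ about $\lim x_N$, while the second gives positive mass to the closed ball of radius $\delta/2$. This is a contradiction. We may thus assume that $A$ is smaller than any given constant.

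*Step 3: a separating polynomial.* Suppose $A>\delta_N$. Let $x\in S'$ attain $A$, let $x_0$ be a nearest point of $S$, and put $\nu=(x-x_0)/A$. Apply Lemma 9 with $h=c_1A^{1/\alpha}$, where $c_1$ is so small that $|F|\le A/16$ on $S$. The gradient bound gives $|F|\le C_0A$ on $S'$ and $\|F\|_I\le C$. Note that $A/h\to0$.

Let $C_1$ be a constant, to be fixed in Step 5. If the constants $C$ and $c$ in $\delta_N$ are respectively large and small in terms of $C_1$, then every even $m\le C_1\log(1/A)$ satisfies
$$m\deg F\le k,\qquad N^{-1/(20m)}\|F\|_I\le A/16.$$
The first inequality holds because $A^{-1/\alpha}\log(1/A)$ decreases in $A$ and $\ell(t)\le\ell(\sigma)+\zeta$. The second holds because $\log^2(1/A)\le c^2\Lambda$. Applying (6) to $F^m$ gives
$$\big|\,\|F(U)\|_m-\|F(U')\|_m\big|\le A/16,\tag{7}$$
where $\|\cdot\|_m$ is the $L^m$ norm of a random variable.

*Step 4: the departure must be explained by noise.* Let $m_1$ be the least even integer above $2(d+D)\log(1/A)$. On $B(x,A/4)$ we have $F\ge A/2$. Also
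$$P\{U'\in B(x,A/4)\}\ge P(|X'-x|\le A/8)\,P(\bar\sigma|Z|\le A/8)\ge cA^{d+D}.$$
The $m_1$th root of the right side is at least $1/2$, so $\|F(U')\|_{m_1}\ge A/4$. By (7) and $|F(X)|\le A/16$,
$$\|F(X+\kappa Z)-F(X)\|_{m_1}\ge A/8.$$

Inequality (3), applied to the partial derivatives of $F$, gives $|\nabla F(X+v)|\le Ce^{C|v|/h}$. If $\kappa\sqrt{m_1}\le h$, the norm above is therefore at most
$$C\kappa\,\big\||Z|\big\|_{2m_1}\big\|e^{C\kappa|Z|/h}\big\|_{2m_1}\le C\kappa\sqrt{m_1}.$$
If not, then $\kappa\sqrt{m_1}>h\ge A$. In either case $\kappa\sqrt{m_1}\ge c_2A$ for a constant $c_2\in(0,1]$. In particular $\kappa>0$, so $\kappa'=0$ and $U'=X'$.

*Step 5: the noise has tails that $\mu'$ lacks.* Put $r=C_2A$ with $C_2=4e(C_0+2)$. Let $m_2$ be the least even integer above $(C_2/c_2)^2m_1$, so that $r^2\le\kappa^2m_2$. Choose $C_1$ so that $m_2\le C_1\log(1/A)$.

The event $\{|X-x_0|\le r/8,\ |\kappa Z-r\nu|\le r/8\}$ has probability at least
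$$c\,r^d(r/\kappa)^De^{-r^2/\kappa^2}\ge cA^{d+D}e^{-m_2}.$$
On this event $F(U)\ge r/2$. Hence $\|F(U)\|_{m_2}\ge r/(4e)=(C_0+2)A$. But (7) gives
$$\|F(U)\|_{m_2}\le\|F(X')\|_{m_2}+A/16\le(C_0+1)A,$$
a contradiction. ■

*Proof of Theorem 4.* At the true pair, the expected square of the left side of (1) is at most $\|\varphi_\zeta\|_2^2/N\le N^{-3/4}$. By Markov's inequality, the truth is accepted with probability at least $1-N^{-1/12}$. On that event (i) holds, and Proposition 10 applies to every accepted pair, giving (ii).

For (iii), note that $S_*$ is the zero set of $(|y|^2+3/16)^2-y_1^2-y_2^2$, whose gradient does not vanish on $S_*$. In Step 3 take $\alpha=2$, and let $F$ be the multiple of this quartic with $\nabla F(x_0)=\nu$. It has all the properties used. The degree condition becomes $4m\le k$, which holds whenever $A>e^{-c\sqrt\Lambda}$, since $k\ge c\Lambda/\log\Lambda$. ■

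Let $R_\theta$ be rotation through $\theta$ in the first coordinate plane.

**Lemma 11** *Let $\mu$ be a measure of mass at most one on the unit ball, invariant under $R_{2\pi/\omega}$ for an integer $\omega\ge4/\ell(\sigma)$. Let $\bar\mu$ be its average over all $R_\theta$. Then $\|(\mu-\bar\mu)*\varphi_\sigma\|_1\le N^{-3}$.*

**Proof** Let $c_j(x,y)$ be the Fourier coefficients of $\theta\mapsto\varphi_\sigma(y-R_\theta x)$. For complex $z$,
$$\int|\varphi_\sigma(y-z)|\,dy=\exp\{|\operatorname{Im}z|^2/(2\sigma^2)\}.$$
Shift the contour in $\theta$ by $\pm i\rho$, where $\sinh\rho=\sigma\sqrt\Lambda$. Then $\rho\ge\Lambda\ell$ and $|\operatorname{Im}R_{\theta\pm i\rho}x|\le\sinh\rho$. Hence $\int|c_j(x,y)|\,dy\le N^{1/2-|j|\ell}$. By invariance,
$$(\mu-\bar\mu)*\varphi_\sigma(y)=\sum_{j\in\omega\mathbb Z\setminus\{0\}}\int c_j(x,y)\,d\mu(x).$$
Summing the geometric series proves the claim. ■

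*Proof of Theorem 5.* For $x\in S_*$, let $\theta(x)$ be its angle in the first coordinate plane and $\nu(x)$ its outward normal.

(i) Let $\omega=\lceil4/\ell\rceil$, and let $\mu_\pm$ be the images of $\mu_*$ under
$$x\mapsto x\pm c\,\omega^{-\alpha}\cos\{\omega\theta(x)\}\,\nu(x).$$
They lie in $\mathcal P_\alpha$ for small $c$. They are rotations of one another, so they have the same rotational average. By Lemma 11, the sample laws are within $N^{-2}$ in total variation.

Consider a point of $S_+$ with $\theta=0$. Points of $S_-$ with $|\theta|\le\pi/(2\omega)$ have nonpositive height above $S_*$, and so are at distance at least $c\omega^{-\alpha}$ from it. The other points of $S_-$ are at distance of order at least $1/\omega$. Lemma 3 applies.

(ii) Let $J=\lceil\sqrt\Lambda\rceil$. For large constants $C_3$ and $C_4$, chosen in that order, put
$$\epsilon=e^{-C_3J},\qquad\kappa=\sigma^se^{-C_4J},\qquad\sigma'^2=\sigma^2-\kappa^2,\qquad\omega=\lceil4/\ell(\sigma/2)\rceil\le C\Lambda/\sigma.$$
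Then $\sigma'\in[\sigma/2,\sigma]$. We build a corrugated torus that imitates $\mu_**\varphi_\kappa$.

*The target.* The measure $\mu_**\varphi_\kappa$ has mass at most $N^{-3}$ outside the tube $\{x+\kappa v\nu(x):x\in S_*,\ |v|\le\Lambda\}$. Inside, write it as $\rho(x,v)\,d\mu_*(x)\,dv$, where $\rho$ is rotation invariant in $x$. For $x'\in S_*$,
$$|x+\kappa v\nu(x)-x'|^2=\kappa^2v^2+|x-x'|^2\{1+O(\kappa\Lambda)\}.$$
The Jacobian of the tube coordinates is $\kappa\{1+O(\kappa\Lambda)\}$. Integration over $x'$ therefore gives, uniformly,
$$\rho(x,v)=(2\pi)^{-1/2}e^{-v^2/2}\{1+O(\kappa\Lambda)\}.\tag{8}$$

*The profile.* Write $\langle\cdot\rangle$ for the average over $\vartheta\in[-\pi,\pi]$. Take a smooth periodic function $V$ with values in $[\epsilon,1-\epsilon]$ and $|V^{(j)}|\le C_j\epsilon^{-j}$, equal to $|\vartheta|/\pi$ outside a set of measure $O(\epsilon)$. Let $G=\Phi^{-1}(V)$, with $\Phi$ the normal distribution function. Then
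$$1\le\max|G|\le\sqrt{2C_3J},\qquad\|G\|_{C^{\lceil s\rceil}}\le\epsilon^{-C}.$$
Outside the exceptional set, $G$ equals the standard normal variable $G_0=\Phi^{-1}(|\vartheta|/\pi)$.

The orthonormal Hermite polynomials are $H_j(v)=\mathrm E(v+iZ_1)^j/\sqrt{j!}$, with $Z_1$ standard normal. Minkowski's inequality gives $|H_j(v)|\le\exp(j/2+|v|\sqrt j)$. For large $C_3$ and all $j\le J$, both $\max|H_j(G)|$ and $\|H_j(G_0)\|_4$ are thus at most $\epsilon^{-1/10}$. Hölder's inequality on the exceptional set yields
$$\langle H_i(G)H_j(G)\rangle=1_{i=j}+O(\epsilon^{3/10})\qquad(i,j\le J).$$
By (8), $\int_{|v|\le\Lambda}H_i\rho\,dv=1_{i=0}+O(\epsilon)$. Hence the linear system
$$\big\langle H_i(G)\{1+g(x,\cdot)\}\big\rangle=\int_{|v|\le\Lambda}H_i(v)\rho(x,v)\,dv\qquad(0\le i\le J)\tag{9}$$
has a unique solution of the form $g(x,\vartheta)=\sum_{j\le J}c_j(x)H_j(G(\vartheta))$. Its coefficients are rotation invariant and are $O(\epsilon^{3/10})$. In particular $|g|\le CJ\epsilon^{1/5}\to0$.

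*The alternative.* Let $\mu^\circ$ be the image of $\{1+g(x,\omega\theta(x))\}\,d\mu_*(x)$ under
$$x\mapsto x+\kappa G(\omega\theta(x))\,\nu(x).$$
Its rotational average $\bar\mu^\circ$ is obtained by replacing $\omega\theta(x)$ with an independent uniform angle. By (9) with $i=0$, its mass lies in $[1-N^{-3},1]$. Let $\mu_1$ be its normalization. The displacement has $C^s$ norm at most $C\kappa\omega^s\epsilon^{-C}$, which tends to zero for large $C_4$. Thus $\mu_1\in\mathcal P_s$, and its support has a point at distance at least $\kappa$ from $S_*$.

By (9), on each normal segment, $\bar\mu^\circ$ and the tube part of $\mu_**\varphi_\kappa$ have the same moments in $v$ up to order $J$. Expand $\varphi_{\sigma'}$ along the normal, and use $\|\partial_\nu^j\varphi_{\sigma'}\|_1\le\sqrt{j!}\,\sigma'^{-j}$. The convolutions of these two measures with $\varphi_{\sigma'}$ then differ in $L^1$ by at most
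$$2(\kappa\Lambda/\sigma')^{J+1}\le N^{-3}.$$
Adding the errors from the tube, the normalization and Lemma 11 gives $\|\mu_1*\varphi_{\sigma'}-\mu_**\varphi_\sigma\|_1\le4N^{-3}$. Lemma 3 completes the proof. ■

*Proof of Theorem 7(i).* The tolerance in (2) is $\Lambda\sigma^{d+n}$, and $\Lambda\sigma^n\to0$ uniformly in the stated range. Each summand is bounded by one. By the upper mass bound, it has second moment at most $C\sigma^d$. Bernstein's inequality and a union bound over polynomially many tests show that the truth is accepted with probability at least $1-e^{-c\Lambda^2}$. We work on this event.

Let $\mu'$ be accepted and let $x\in S'$. Put $\delta=\operatorname{dist}(x,S)$, and suppose $\delta>0$. Choose a grid point $\xi$ within $\sqrt D\sigma$ of $x$, and set $K(y)=e^{-|y-\xi|^2/(4\sigma^2)}$. The mass bound gives $\int|y-x|^kK\,d\mu\le C_k\sigma^{k+d}$, and likewise for $\mu'$.

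The function $v\mapsto\mathrm E\psi_j(v+Z)$ is $e^{-|v|^2/4}$ times a polynomial whose leading term is a nonzero multiple of $v^j$. So (2) implies, for polynomials $Q$ of any fixed degree,
$$\Big|\int QK\,d(\mu-\mu')\Big|\le C[Q]\,\Lambda\sigma^{d+n},\tag{10}$$
where $[Q]$ is the largest absolute coefficient of $v\mapsto Q(x+\sigma v)$.

Let $F_0$ be as in (4), at a point $x_0\in S$ nearest to $x$, with $\nu$ pointing towards $x$. Then $F_0(x)=\delta$ and $[F_0]\le C(\delta+\sigma)$. For $y\in S$ we have $|y-x_0|\le2|y-x|$, so
$$|F_0(y)|\le C|y-x|^\alpha\qquad(y\in S).\tag{11}$$

Let $u(y)$ now denote the tangent coordinates of $S'$ at $x$. In this chart, $F_0$ restricted to $S'$ has bounded $C^s$ norm. Its Taylor polynomial $T'$, of degree $\lceil s\rceil-1$, satisfies
$$T'(0)=\delta,\qquad|F_0(y)-T'(u(y))|\le C|y-x|^s\qquad(y\in S').\tag{12}$$
On the part of the chart with $|u|\le\sigma$, the measure $K\,d\mu'$ dominates $c\,du$.

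*The case $m=0$.* Let $\lambda\ge\delta$ be the largest absolute coefficient of $T'(\sigma\,\cdot)$, and put $Q(y)=F_0(y)T'(u(y))/\lambda$. By (12) and the equivalence of norms on polynomials of bounded degree,
$$\int QK\,d\mu'\ge c\lambda\sigma^d-C\sigma^{s+d}.$$
By (11), $|\int QK\,d\mu|\le C\sigma^{\alpha+d}$. Since $[Q]\le C(\delta+\sigma)$, (10) gives $\delta\le C\sigma^s+C(\delta+\sigma)\Lambda\sigma^n$. Therefore
$$\delta\le C(\sigma^s+\Lambda\sigma^{1+n})\le C\min(\Lambda\sigma^s,\sigma).$$
This is the claim for $m=0$, because $\min(\beta_0,\gamma_0)=s$.

*The case $m\ge2$.* Put $r=c(\delta/\Lambda)^{1/s}$, with $c$ so small that $r\le\sigma$. The root mean square of $T'$ on $\{|u|\le r\}$ is at least $c'\delta$. By (12), the same is true of $F_0$, with a smaller constant. Jensen's inequality gives $\int F_0^mK\,d\mu'\ge c\delta^mr^d$. Now (10) and (11), with $Q=F_0^m$, yield
$$\delta^{m+d/s}\le C\Lambda^{1+d/s}\big(\sigma^{m\alpha+d}+\sigma^{m+n+d}\big),$$
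which implies the claim. ■

*Proof of Theorem 7(ii).* We may assume $\tau<\tau'<\alpha$. Let $m$ be the least even integer with $\gamma_m\le\beta_m$. Then $m\ge2$ and
$$\tau'>\max(s,\beta_{m-2},\gamma_m).\tag{13}$$
For a small fixed $\eta>0$, put
$$\delta=\sigma^{\tau'},\quad h=\sigma^{1+\eta},\quad\lambda=h\sigma^\eta,\quad\epsilon=\lambda^\alpha\sigma^\eta,\quad w=\delta^{1/s}\sigma^{-2\eta},\quad w'=w\sigma^\eta.$$
Then $w\le\lambda$ and $\epsilon\le\delta$. Constants may now also depend on $b,\tau',\eta$. We call a quantity *negligible* if it is $O(\sigma^M)$, where $M$ is a fixed number as large as we need.

We use one elementary fact. Let $\Psi(u,\vartheta)$ be smooth, periodic in $\vartheta$ and supported in $|u|\le1$, with $|\partial_{u_1}^j\Psi|\le C_jBr^{-j}$ for all $j$. Expanding in a Fourier series in $\vartheta$ and integrating by parts in $u_1$ gives
$$\int\Psi\big(u,u_1/(r\sigma^\eta)\big)\,du=\int\langle\Psi(u,\cdot)\rangle\,du+O(B\sigma^M)\quad\text{for every }M.\tag{14}$$

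*The surfaces.* Let $\chi$ be a smooth function on $\mathbb R^d$ with values in $[0,1]$, supported in the unit ball and equal to one near the origin. Define
$$f_0(u)=\epsilon\chi(u/r_1)\cos(u_1/\lambda),\qquad f_1(u)=f_0(u)+\delta\chi(u/w)\cos(u_1/w').$$
Then $\|f_0\|_{C^\alpha}\to0$ and $\|f_1\|_{C^s}\to0$. Form $S_0$ and $S_1$ by replacing the flat disc of $S_\flat$ with these graphs. The point $(0,\epsilon+\delta)\in S_1$ is at distance at least $\delta$ from $S_0$.

*The measures.* Let $\mu_1\in\mathcal P_s$ be the image of $\mu_\flat$ on $S_1$. For $0\le i<m$ put
$$M_i(u)=\big\langle\{f_0(u)+\delta\chi(u/w)\cos\vartheta\}^i\big\rangle-f_0(u)^i.$$
These functions are supported in $|u|\le w$, and $M_0=M_1=0$. Only even powers of $\delta$ survive the averaging, so $|M_i|\le C\epsilon^i(\delta/\epsilon)^{m-2}$.

Choose trigonometric polynomials $e_i$ with $\langle e_i(\vartheta)\cos^j\vartheta\rangle=1_{i=j}$ for $0\le i,j<m$. Choose a smooth kernel $k$, supported in the unit ball, with integral one and vanishing moments of orders $1,\dots,J$, where $J$ is large and fixed. With $k_h=h^{-d}k(\cdot/h)$, define
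$$g(u)=\sum_{i<m}\epsilon^{-i}(M_i*k_h)(u)\,e_i(u_1/\lambda)+c_Nk_h(u),$$
where $c_N$ makes $\int g=0$. By (14) and $M_0=0$, the constant $c_N$ is negligible. Up to negligible terms,
$$\|g\|_1\le C(\delta/\epsilon)^{m-2}w^d,\qquad\|g\|_\infty\le C(\delta/\epsilon)^{m-2}(w/h)^d.$$
At $\eta=0$, the last bound is $\sigma$ raised to the power $(m-2+d/s)(\tau'-\beta_{m-2})>0$. Hence $\|g\|_\infty\to0$ for small $\eta$. The image $\mu_0$ of $(1+g)\mu_\flat$ on $S_0$ therefore lies in $\mathcal P_\alpha$.

*The divergence.* Put $\Gamma_y(u,z)=\varphi_\sigma(y-(u,z))$. The difference $\Delta=(\mu_1-\mu_0)*\varphi_\sigma$ is a constant multiple of
$$\int\{\Gamma_y(u,f_1)-\Gamma_y(u,f_0)-g\,\Gamma_y(u,f_0)\}\,du.$$
Only points with $|(u,z)|\le\sigma$ contribute. There, each derivative of $\Gamma_y$ of order $j$ is at most $C_j\sigma^{-j}E(y)$, where $E(y)=\sigma^{-D}e^{-2|y|^2/(5\sigma^2)}$.

Expand in $z$ about zero to order $m-1$. Up to negligible terms, the remainder is at most $C\delta^mw^d\sigma^{-m}E(y)$. The remaining terms are multiples of
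$$\int\partial_z^i\Gamma_y(u,0)\,\{f_1^i-f_0^i-gf_0^i\}\,du\qquad(i<m).$$
In each of these we make three replacements, at the cost of negligible multiples of $E(y)$:

1. By (14) with $r=w$, replace $f_1^i-f_0^i$ by $M_i$.
2. On the support of $g$ we have $f_0=\epsilon\cos(u_1/\lambda)$. By (14) with $r=h$, replace $gf_0^i$ by $M_i*k_h$.
3. By the vanishing moments of $k$, replace $M_i*k_h$ by $M_i$. The error is at most $C(h/\sigma)^{J+1}\sigma^{-i}E(y)$.

After these replacements the integrals vanish. Thus $|\Delta(y)|\le C(\delta^mw^d\sigma^{-m}+\sigma^M)E(y)$.

Since $\mu_1(B(0,2\sigma))\ge c\sigma^d$, we have $\mu_1*\varphi_\sigma(y)\ge c\sigma^{d-D}e^{-3|y|^2/(5\sigma^2)}$. It follows that $\int E^2/(\mu_1*\varphi_\sigma)\le C\sigma^{-d}$. Using $N=\sigma^{-d-2n}$,
$$N\int\frac{\Delta^2}{\mu_1*\varphi_\sigma}\le C\big(\delta^mw^d\sigma^{-m-n-d}\big)^2+o(1).$$
At $\eta=0$, the quantity in parentheses is $\sigma$ raised to the power $(m+d/s)(\tau'-\gamma_m)$, which is positive by (13). For small $\eta$ the right side therefore tends to zero. So does the total variation distance between the sample laws, and Lemma 3 applies. ■
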